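# Rank-two tensor-train transports for sequential learning in state-space models on sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-train (TT) methods for sequential Bayesian learning represent a posterior by a squared TT, possibly after triangular changes of variables built from further squared TTs. We prove that such changes of variables remove the curse of dimensionality for a broad class of models. The models have $m$ state variables in a compact interval, a parameter of fixed dimension, and smooth local interactions on an arbitrary graph of bounded degree. The posterior must have bounded influence: under any conditioning, changing one variable affects a bounded expected number of the others. This bound need not be small.

For every parameter value, the posterior of two consecutive states is then approximated to Hellinger error $\varepsilon$ by a composition of $(m/\varepsilon)^C$ Knothe–Rosenblatt (KR) rearrangements, each of TT rank at most two. A deterministic algorithm builds the composition at the same cost, uniformly in time. For the joint posterior of the unknown parameter and the whole path, the cost is polynomial in $m$, $1/\varepsilon$ and time. In contrast, the class contains models for which a single squared TT needs rank exponential in $m$, in every variable ordering. The main tool is a sparse Fourier expansion of conditional log-densities whose size does not depend on the dimension.

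## 1 Introduction

A state-space model describes hidden states $x_0,x_1,\dots$ and observations $y_1,y_2,\dots$ through an initial density $p(x_0|\theta)$, a transition density $f(x_t|x_{t-1},\theta)$ and a likelihood $g(y_t|x_t,\theta)$. In epidemiology, sensor networks and geophysics, the state has many components, and each interacts directly with only a few others.

**Example 1** (Sensors on the edges of a network). Let $\mathcal G$ be a graph with $m$ vertices and maximum degree $\Delta_0$. Put $c(s)=\cos 2\pi s$ and fix $0<J\le1/(\Delta_0+3)$. The initial state is uniform on $[0,1]^m$. Every edge reports a sign $y_{t,ij}$, and
$$
f=\prod_{i=1}^m\big(1+Jc(x_{t,i})c(x_{t-1,i})\big),\qquad
g=\prod_{ij\in\mathcal G}\tfrac12\big(1+Jy_{t,ij}\,c(x_{t,i})c(x_{t,j})\big).
$$

### 1.1 Sequential learning problems

Filtering, parameter estimation, smoothing and path estimation all concern marginals of the posterior
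$$
p(\theta,x_{0:t}|y_{1:t})=p(\theta|y_{1:t})\,p(x_t|\theta,y_{1:t})\prod_{s=1}^t p(x_{s-1}|x_s,\theta,y_{1:s}). \tag{1}
$$
Zhao and Cui (2024) treat the four problems together. They approximate the posterior of $(\theta,x_t,x_{t-1})$ by a squared TT and obtain the factors of (1) from its KR rearrangement. To lower the ranks, they precondition with another KR rearrangement of the same kind.

Their a priori rank bound is exponential in the dimension. They single out the effect of Markov structure on the ranks as a subject for further research, and scalability in the dimension as a limitation. We ask whether the preconditioned format can have size polynomial in $m$ when the interactions are local.

### 1.2 Related work and our contributions

Known rank bounds exploit decaying coordinate weights (Griebel and Harbrecht, 2023), special Gaussian precision matrices (Rohrbach et al., 2022), or interactions along a path (Li et al., 2026). Dimension-independent rates for KR maps likewise rely on decaying weights (Zech and Marzouk, 2022). Meng et al. (2026) develop TT filters in continuous time, and Schmid et al. (2026) use low ranks of log-posteriors. Compositions of squared-TT maps were introduced by Cui and Dolgov (2022) and extended by Cui et al. (2023).

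For spatial models, Rebeschini and van Handel (2015) bound the error of block particle filters on local marginals under weak interactions. Spantini et al. (2018) relate Markov properties to sparsity of triangular maps, but marginalization creates new dependencies. Decay of correlations confines those dependencies to a ball of logarithmic radius. A tensor grid on such a ball is still superpolynomial, already on a lattice.

We make three contributions.

- **A single TT fails.** In Example 1, its rank is exponential in the bisection width of $\mathcal G$ (Theorem 1).
- **Depth replaces rank.** If the conditional log-densities are bounded and close to short trigonometric sums, polynomially many layers of rank two suffice (Theorem 2).
- **Bounded influence gives short sums.** For smooth local factors on any graph of bounded degree, bounded influence implies that every conditional log-density is within $\eta$ of a sum of $\eta^{-C}$ terms, whatever the dimension (Theorem 6).

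Theorem 7 combines the last two results into a sequential algorithm. It controls the Hellinger error of the whole state vector. Its cost per step is polynomial in $m$ and $1/\varepsilon$. That cost is independent of time for the state maps and polynomial in time for the parameter marginal. The exponent depends on the model constants and can be very large. Our layers are not obtained by tempering and cross interpolation, and we make no claim about that procedure.

Bounded influence is known as *coupling independence* in the theory of spin systems (Chen and Zhang, 2023), and is related to the conditions of Dobrushin and Shlosman (1987). The closest earlier result is that of Chen et al. (2025). Under this condition, they approximate the marginals of a finite spin system deterministically, one conditioning at a time. We borrow their use of couplings on spheres around a site. Our task requires one short formula that is valid for all values of the continuous conditioning variables. Truncating a power series at logarithmic order follows Barvinok (2016) and Patel and Regts (2017). The piecewise linear flows in Section 2.3 follow Li et al. (2023) and Ruiz-Balet and Zuazua (2024).

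### 1.3 Outline

Section 2 compares one layer with many layers. Section 3 proves the sparse expansion. Section 4 gives the sequential algorithm and its error analysis. Appendix A lists sufficient conditions for bounded influence.

### 1.4 Notation

We write $I=[0,1]$, with $x_t\in I^m$ and $\theta\in I^d$, and $x_{<k}=(x_1,\dots,x_{k-1})$. The Hellinger distance is given by $D_{\rm H}(p,\hat p)^2=1-\int\sqrt{p\hat p}$. A *trigonometric sum of size $N$* is a function
$$
G(x)=\sum_{i=1}^N c_i\cos(\pi\nu_i\cdot x+\beta_i),\qquad |c_i|\le N,\quad \|\nu_i\|_1\le N,
$$
with integer vectors $\nu_i$. An *operation* is a real arithmetic operation or comparison, or an evaluation of an elementary function, a model factor, the parameter prior, or a given univariate distribution function. Algorithms know the constants in the assumptions.

## 2 Layered squared-TT approximation

### 2.1 Squared TT and KR rearrangement

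A TT of rank at most $r$ is a scalar function $\phi(x)=\mathsf H_1(x_1)\cdots\mathsf H_n(x_n)$ whose matrix factors have at most $r$ rows and columns. A squared-TT density is proportional to $\phi^2+\tau\lambda$, where $\lambda$ is a product density and $\tau\ge0$. A *layer* is the lower-triangular KR rearrangement of such a density. Its $k$-th component is the distribution function of $x_k$ given $x_{<k}$.

A composition $\mathcal S$ of layers is again triangular. It defines the density $\hat p=\det\nabla\mathcal S$, whose conditionals are $\hat p(x_k|x_{<k})=\partial_k\mathcal S_k$. Marginals of leading variables are therefore explicit, and sampling requires only scalar inversions.

We use two kinds of layers. A *marginal layer* has a density $\mu(x_k)$ and rank one. A *wave layer* has the density
$$
1+a\cos(2\pi jx_k+\omega)=2a\cos^2(\pi jx_k+\omega/2)+(1-a),
$$
where $0\le a<1$, $j\ge1$ is an integer, and $\omega$ is an affine function of $x_{<k}$. The cosine of a sum is an entry of a product of $2\times2$ rotation matrices (Oseledets, 2013). Hence a wave layer has rank at most two. It changes only the $k$-th coordinate:
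$$
x_k\mapsto x_k+a\int_0^{x_k}\cos(2\pi js+\omega)\,ds. \tag{2}
$$

Suppose that for each $k$ we have a block of layers that changes only $x_k$. We apply the blocks in the order $k=n,\dots,1$, so that each reads the original values of $x_{<k}$. Block $k$ then determines $\hat p(x_k|x_{<k})$. Integrating $\sqrt{p\hat p}$ from the last variable to the first gives
$$
D_{\rm H}(p,\hat p)^2\le\sum_{k=1}^n\sup_{x_{<k}}D_{\rm H}\big(p(\cdot|x_{<k}),\hat p(\cdot|x_{<k})\big)^2. \tag{3}
$$

### 2.2 Rank of a single layer

The bisection width $w(\mathcal G)$ is the least number of edges leaving a set of $\lfloor m/2\rfloor$ vertices.

**Theorem 1.** *Consider Example 1 with any $t\ge1$, any data and any ordering of the variables $(x_t,x_{t-1})$. If a squared-TT density of rank $r$ is within Hellinger distance $1/2$ of $p(x_t,x_{t-1}|y_{1:t})$, then*
$$
r+1\ge\tfrac9{16}\,e^{c_1w(\mathcal G)},
$$
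*where $c_1>0$ depends only on $J$ and $\Delta_0$.*

**Proof.** Cut the ordering so that $\lfloor m/2\rfloor$ components of $x_t$ lie on the left. At least $w(\mathcal G)$ edges cross the cut. Among them, choose greedily $k\ge w(\mathcal G)/(2\Delta_0^2)$ edges such that no two share a vertex or are joined by an edge.

Condition on all variables except the components of $x_t$ at their endpoints. The posterior becomes a product of $k$ pair densities proportional to
$$
\alpha(s)\,\tilde\alpha(s')\,\big(1\pm Jc(s)c(s')\big).
$$
Here $\alpha$ and $\tilde\alpha$ are products of at most $\Delta_0$ functions $1+a\,c(\cdot)$ with $|a|\le J$. The square roots of these densities form a compact family of kernels of Hilbert–Schmidt norm one, and none has rank one. Their operator norms are therefore at most some $\kappa<1$.

Operator norms multiply under tensor products. Moreover, a density that factorizes across the cut still does so after the conditioning. Thus every such density $\lambda'$ satisfies $\int\sqrt{p\lambda'}\le\kappa^k$.

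Now let $\hat p=\phi^2+\tau\lambda$ be normalized, and take the singular value decomposition $\phi=\sum_{i\le r}\sigma_ia_ib_i$ across the cut. Then $\sum_i\sigma_i^2+\tau=1$ and $\sqrt{\hat p}\le\sum_i\sigma_i|a_ib_i|+\sqrt{\tau\lambda}$. Consequently $3/4\le\int\sqrt{p\hat p}\le\sqrt{r+1}\,\kappa^k$. ∎

This posterior is invariant under each reflection $s\mapsto1-s$ of a single variable, so its covariance is diagonal. The Gaussian preconditioner of Zhao and Cui (2024, Section 5.2), built from exact moments, then acts coordinatewise and leaves the bound unchanged.

### 2.3 From conditional log-densities to rank-two layers

Exponentiating a short sum can produce a function of huge rank. We avoid this by writing each conditional distribution function as a flow whose velocity is affine in the log-density.

**Theorem 2.** *Let $\mu$ be a positive continuous probability density on $I$. Let $\mu(x_k)e^{H(x_{\le k})}$ be a conditional density of $x_k$, with $|H|\le A$. Suppose $|H-G|\le\eta\le1/10$ for a trigonometric sum $G$ of size $N$. Then one marginal layer and at most $(Ne^A/\eta)^{C_0}$ wave layers, all acting on coordinate $k$, give*
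$$
\sup_{x_{<k}}D_{\rm H}\big(\mu e^H,\hat p(\cdot|x_{<k})\big)^2\le9e^A\eta .
$$
*They are computed from $G$ and the distribution function of $\mu$ in $(Ne^A/\eta)^{C_0}$ operations. The constant $C_0$ is absolute.*

**Proof.** In this proof, $P$ denotes quantities bounded by an absolute power of $Ne^A/\eta$. The marginal layer replaces $x_k$ by $u=\int_0^{x_k}\mu$. Put
$$
M=\lceil\pi N^3/\eta\rceil,\qquad b_j=\int_0^{j/M}\mu,\qquad G_j=G(x_{<k},j/M),\qquad\sigma=e^{-2A-4}.
$$
On the cell $b_j\le u\le b_{j+1}$ we have $|H-G_j|\le2\eta$.

*Step 1: an ideal map.* Run the following $M+1$ differential equations in turn, each for unit time:
$$
\begin{aligned}
\dot u&=(\log\sigma)\,u,\\
\dot u&=(G_j-G_{j-1})\,(u-\sigma b_j)_+,\qquad j=M-1,\dots,1,\\
\dot u&=(G_0-6\eta-\log\sigma)\,u .
\end{aligned}\tag{4}
$$
By induction, after the equation with index $j$ the accumulated map has slope $\sigma$ on the cells $i<j$ and slope $\sigma e^{G_i-G_{j-1}}$ on the cells $i\ge j$. The final slope on cell $i$ is $e^{G_i-6\eta}$. Hence the final image of $1$ is at most $e^{-4\eta}\le1-2\eta$. At all times the slopes lie in $[\sigma^2,\sigma^{-1}]$, and during the middle equations they are at most $e^{-2}$.

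Call $u$ *good* if $u\le1-2\eta$ and $|u-b_j|\ge\eta/M$ for $1\le j<M$. The good points have measure at least $1-4\eta$. Their trajectories stay in $[0,1-2\eta]$. During equation $j$, they also stay at distance at least $2\gamma$ from $\sigma b_j$, where $\gamma=\sigma^2\eta/(2M)$.

*Step 2: smoothing.* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In (4), replace $u$ and $(u-\sigma b_j)_+$ by
$$
u-\chi\Big(\frac{u-1+\eta}\eta\Big)\qquad\text{and}\qquad(u-\sigma b_j)\,\chi\Big(\frac{u-\sigma b_j}\gamma\Big)\chi\Big(\frac{1-u}\eta\Big).
$$
Each equation now reads $\dot u=\alpha(x_{<k})V(u)$, where $\alpha$ is a trigonometric sum of size $P$. The function $V$ extends smoothly with period one, and satisfies $V(0)=0$ and $\|V\|_{C^4}\le P$. Within distance $\gamma$ of a good trajectory in $I$, it is unchanged and affine.

*Step 3: one time step.* Let $1/h$ be a large integer. The Fourier series of $V'$ has no constant term, and its $j$-th coefficient is at most $P/j^3$. Truncating it at $j=1/h$ changes $V'$ by at most $Ph$. Multiplying the truncated series by $h\alpha$ gives a sum of at most $P/h$ waves,
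$$
\sum_l a_l\cos\big(2\pi j_lu+\omega_l(x_{<k})\big),\qquad a_l\ge0,\quad\sum_l j_la_l\le Ph.
$$
Compose the corresponding layers (2). Every partial composition moves a point by at most $Ph$. Evaluating all waves at the starting point therefore causes an error $O(Ph^2)$. The composition $\mathcal R$ satisfies
$$
\mathcal R(u)=u+h\alpha V(u)+O(Ph^2),\qquad\log\mathcal R'(u)=h\alpha V'(u)+O(Ph^2).
$$

*Step 4: accumulation.* Use $1/h$ such steps for each equation, and start from a good point. As long as the position error is below $\gamma$, each step multiplies it by the slope of the ideal step and adds $O(Ph^2)$. Any product of consecutive ideal slopes is at most $\sigma^{-3}$. So the position error is at most $\sigma^{-3}(M+1)Ph$, and the error in the log-slope is at most $(M+1)Ph$. A choice of $h$ with $1/h\le P$ makes these smaller than $\gamma$ and $\eta$, respectively.

At good points we obtain $\hat p\ge\mu e^{H-9\eta}$. The other points have target probability at most $4e^A\eta$. Hence
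$$
\int\sqrt{\mu e^H\hat p}\,dx_k\ge e^{-9\eta/2}(1-4e^A\eta)\ge1-9e^A\eta.\qquad∎
$$

## 3 Sparse expansion of conditional log-densities

Let $\mathcal V$ be a finite set of sites. For each $\theta\in I^d$, consider a density on $I^{\mathcal V}$ proportional to
$$
e^{U(\theta,x)}\prod_{v\in\mathcal V}\mu_v(x_v),\qquad U=\sum_e\psi_e(\theta,x_e), \tag{5}
$$
where each $e$ is a set of sites. The $\mu_v$ are positive continuous probability densities. They do not depend on $\theta$ and may be arbitrarily concentrated. Two sites are adjacent if they share a factor. We usually suppress $\theta$, and all bounds are uniform in it.

**Assumption 1.** Each factor involves between $1$ and $\Delta$ sites, and each site belongs to at most $\Delta$ factors. For every $s\ge0$, we have $\|\psi_e\|_{C^s}\le A_s$, derivatives in $\theta$ included.

For $W\subset\mathcal V$, let $P_W^x$ be the conditional law of the sites in $W$ given the values $x$ outside $W$. For a function $\varphi$ on $I^W$, let $\operatorname{Lip}(\varphi)$ be the largest change of $\varphi$ caused by altering one coordinate.

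**Assumption 2** (Bounded influence). There is $K\ge1$ such that, for all $\theta$, all $W$, all $x,x'$ differing at one site $v\notin W$, and all bounded measurable real $\varphi$,
$$
|P_W^x\varphi-P_W^{x'}\varphi|\le K\operatorname{Lip}(\varphi). \tag{6}
$$

This holds whenever the two laws have a coupling with at most $K$ disagreements in expectation. In this section, constants depend only on $d$, $\Delta$, $K$ and finitely many $A_s$.

### 3.1 Decay of influence

Put $R=\lceil32K\rceil$ and $q=(\Delta^2+1)^R$. Every ball of radius $R$ has at most $q$ sites. Given $W$ and $v\notin W$, let $B_r$ and $S_r$ be the sites of $W$ at distance at most $r$ and exactly $r$ from $v$. Put $W_r=W\setminus B_r$.

**Lemma 3.** *Let $T(\ell)$ be the best constant in (6) for functions that depend only on sites at distance at least $\ell$ from $v$. Then $T(\ell+R)\le T(\ell)/32$ for all $\ell\ge1$.*

**Proof.** Let $\varphi$ depend only on sites at distance at least $\ell+R$. For $1\le r\le R$, put $\varphi_r=P_{W_r}\varphi$. By the Markov property, $\varphi_r$ depends neither on $x_v$ nor on the sites of $B_{r-1}$. As a function on $I^{S_r}$, it satisfies $\operatorname{Lip}(\varphi_r)\le T(\ell)\operatorname{Lip}(\varphi)$. The spheres are disjoint, so $\sum_r\varphi_r$ satisfies the same bound. By the tower property and (6),
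$$
R\,|(P_W^x-P_W^{x'})\varphi|=\Big|(P_W^x-P_W^{x'})\sum_{r=1}^R\varphi_r\Big|\le K\,T(\ell)\operatorname{Lip}(\varphi).\qquad∎
$$

Write $x^\circ$ for $x$ with $x_v$ replaced by $0$. Define
$$
F_W(x)=\log\int e^U\prod_{u\in W}\mu_u(x_u)\,dx_u,\qquad D_{W,v}(x)=F_W(x)-F_W(x^\circ).
$$
Then $|D_{W,v}|\le2\Delta A_0$. For a radius $\ell$, let $\bar D_{W,v}(x)$ be the value of $D_{B_\ell,v}$ when the sites of $W_\ell$ are set to $0$. It depends only on $\theta$ and on sites within distance $\ell+1$ of $v$.

**Lemma 4.** *We have $|D_{W,v}-\bar D_{W,v}|\le C\,T(\ell)$, with $C$ independent of $\ell$.*

**Proof.** The number $e^{D_{W,v}(x)}$ is a weighted average of $e^{D_{B_\ell,v}(x,\xi)}$ over $\xi\in I^{W_\ell}$. It therefore suffices to compare each $\xi$ with $0$. For $0\le s\le1$,
$$
\frac{d}{ds}D_{B_\ell,v}(x,s\xi)=\big(P_{B_\ell}^{x,s\xi}-P_{B_\ell}^{x^\circ,s\xi}\big)(\partial_sU).
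$$
The function $\partial_sU$ involves only factors that meet $W_\ell$. It is independent of $x_v$, and within $B_\ell$ it depends only on $S_\ell$. Finally, $\operatorname{Lip}(\partial_sU)\le2\Delta^2A_1$. ∎

We now fix
$$
\rho=c_2/q^2,\qquad\delta=c_2\rho/q,
$$
where $c_2$ is a sufficiently small absolute constant. By the two lemmas, we can choose $\ell$ so that the family $E^*=D-\bar D$ satisfies $|E^*_{W,v}|\le\delta$ for all $W$ and $v$.

Extend each factor, by reflection and cutoff, to a $2$-periodic function with bounded derivatives up to a sufficiently high fixed order. We call a function *local* if it is $2$-periodic, depends on $\theta$ and a bounded number of sites, and has bounded derivatives up to that order. Each $\bar D_{W,v}$ is local.

### 3.2 A contractive recursion

We derive an equation for $E^*$ that remains stable for arbitrary families $E=(E_{W,v})$. This takes some care, because a general family is not a family of increments of any function.

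**Sums along paths.** Fix $W$, $v$ and $r\le R$, and list the sites of $S_r$ as $u_1,u_2,\dots$. For $\xi\in I^{S_r}$, let $E_i(\xi)$ be the value of $E_{W_r,u_i}$ at the configuration equal to $x^\circ$ outside $W$, to $0$ on $B_{r-1}$, and to $\xi$ on $S_r$. Put
$$
\Gamma_rE(\xi)=\sum_iE_i(\xi_{\le i},0),\qquad
\Lambda_rE(\xi,\xi')=\sum_i\big[E_i(\xi'_{<i},\xi_{\ge i})-E_i(\xi'_{\le i},\xi_{>i})\big].
$$
The $i$-th term of $\Lambda_rE$ vanishes when $\xi_i=\xi_i'$. For the family $D$, both sums telescope to differences of $F_{W_r}$, so
$$
\Lambda_rD(\xi,\xi')=\Gamma_rD(\xi)-\Gamma_rD(\xi'). \tag{7}
$$

**Local laws.** No factor that meets $\{v\}\cup B_{r-1}$ meets $W_r$. Hence, for $\xi\in I^{B_r}$,
$$
F_{W_r}(x,\xi)-F_{W_r}(x^\circ,0)=\big[U(x,\xi)-U(x^\circ,0,\xi_{S_r})\big]+\Gamma_rD(\xi_{S_r}),
$$
and the bracket is local. Let $L_r(x,\xi)$ be the right side with $\bar D$ in place of $D$. Let $Q_r^x$ be the law on $I^{B_r}$ with density $e^{L_r}/Z_r(x)$ relative to $\prod_u\mu_u$. This density is local. Integrating over $B_r$ gives
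$$
D_{W,v}(x)=\log\frac{Z_r(x)}{Z_r(x^\circ)}+\log Q_r^x\big(e^{\Gamma_rE^*}\big)-\log Q_r^{x^\circ}\big(e^{\Gamma_rE^*}\big). \tag{8}
$$
Since $|\Gamma_rE^*|\le q\delta$, the law $Q_r^x$ is within $O(q\delta)$ in total variation of the marginal of $P_W^x$ on $B_r$. Constants hidden in $O(\cdot)$ in this subsection are absolute.

**Couplings.** Divide $I$ into cells of a small constant width $h$. Take a grid of the same mesh in the finitely many coordinates of $(\theta,x)$ on which the laws $Q_r^x$ depend. Complete each grid point $a$ by zeros.

For each $r$, take a coupling of the cell labels on $S_r$ under $Q_r^a$ and $Q_r^{a^\circ}$ that minimizes the expected number of disagreements. This is a linear program of constant size. Draw each coordinate from $\mu_u$ conditioned on its cell, using a common draw where the labels agree. This gives a law $\kappa_{r,a}$ of pairs $(\xi,\xi')$.

By Kantorovich duality, the optimal cost equals $(Q_r^a-Q_r^{a^\circ})\varphi_r$ for a function $\varphi_r$ of the labels on $S_r$, with $\operatorname{Lip}(\varphi_r)\le1$ and $|\varphi_r|\le|S_r|$. Applying (6) to $\sum_r\varphi_r$ bounds the sum of the $R$ costs by $K+O(q^2\delta)$.

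Let $\chi_a$ be a smooth partition of unity on the cube, with $\chi_a$ supported within distance $h$ of $a$ in each coordinate. Put $\kappa_r^x=\sum_a\chi_a(\theta,x)\kappa_{r,a}$. Then
$$
\sum_{r=1}^R\int\#\{i:\xi_i\ne\xi_i'\}\,d\kappa_r^x\le2K. \tag{9}
$$
The functions $L_r$ are Lipschitz, with a constant independent of $h$. We may therefore choose $h$ so that the two marginals of $\kappa_r^x$ are within $\delta$ in total variation of the $S_r$-marginals of $Q_r^x$ and $Q_r^{x^\circ}$.

**The operator.** Define
$$
\Omega_rE=\int\big[\Lambda_rE(\xi,\xi')-\Gamma_rE(\xi)+\Gamma_rE(\xi')\big]\,d\kappa_r^x
$$
and
$$
\Phi_{W,v}(E)=b_{W,v}+\frac1R\sum_{r=1}^R\Big[\log Q_r^x\big(e^{\Gamma_rE}\big)-\log Q_r^{x^\circ}\big(e^{\Gamma_rE}\big)+\Omega_rE\Big], \tag{10}
$$
where $b_{W,v}$ is the local function
$$
b_{W,v}=\frac1R\sum_{r=1}^R\Big[\log\frac{Z_r(x)}{Z_r(x^\circ)}+\Omega_r\bar D\Big]-\bar D_{W,v}.
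$$
The right side of (10) uses at most $q$ members of $E$, all indexed by proper subsets of $W$.

**Proposition 5.** *We have $E^*=\Phi(E^*)$. For every family of continuous complex functions with $|E|\le\rho$ on the cube, we have $|\Phi(E)|\le\rho/2$ there.*

**Proof.** By (7), $\Omega_rD=0$, so $\Omega_r\bar D=-\Omega_rE^*$. Averaging (8) over $r$ proves the identity. These two relations and $|E^*|\le\delta$ also give $|b_{W,v}|\le7q\delta$.

Now let $|E|\le\rho$, and put $\varphi_r=\Gamma_rE$. Since $|\varphi_r|\le q\rho$ is small, the principal logarithms are defined, and their difference is
$$
(Q_r^x-Q_r^{x^\circ})\varphi_r+O(q^2\rho^2).
$$
The last two terms in $\Omega_rE$ cancel the linear part up to $O(\delta q\rho)$. By (9), the terms $\Lambda_rE$ contribute at most $4K\rho/R\le\rho/8$ to the average. Thus
$$
|\Phi(E)|\le7q\delta+O(q^2\rho^2+\delta q\rho)+\rho/8\le\rho/2.\qquad∎
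$$

The term $\Omega_r$ is what allows graphs of exponential growth. It replaces a sum over a whole sphere by a sum over the few sites where a coupling disagrees.

### 3.3 The expansion and its computation

**Theorem 6.** *Suppose Assumptions 1 and 2 hold. Let $v\notin W$, and integrate out the sites of $W$. Let $\mu_v(x_v)e^{H(\theta,x)}$ be the conditional density of $x_v$ given $\theta$ and the remaining sites. Then $|H|\le4\Delta A_0$. For every $0<\eta\le1/10$, there is a trigonometric sum $G$ of size at most $\eta^{-C}$ with*
$$
\sup_{\theta,x}|H-G|\le\eta .
$$
*A deterministic algorithm computes $G$ in $\eta^{-C}$ operations. It reads the model only within distance $C\log(1/\eta)$ of $v$.*

**Proof.** We have $H=D_{W,v}-\log\int e^{D_{W,v}}\mu_v\,dx_v$, which gives the first bound. Define a family $E(z)$ by
$$
E(z)=z\,\Phi(E(z)), \tag{11}
$$
using induction on $|W|$. Let $H(z)$ be given by the formula for $H$, with $\bar D_{W,v}+E_{W,v}(z)$ in place of $D_{W,v}$. We estimate its Taylor coefficients in two ways.

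*Step 1: uniform decay.* By Proposition 5 and induction, $E(z)$ is holomorphic for $|z|<2$ and satisfies $|E(z)|\le\rho$. Moreover $E(1)=E^*$. Hence $H(z)=\sum_sz^sH_s$ is holomorphic and bounded on this disc, and $H(1)=H$. Cauchy's estimate gives $|H_s|\le C2^{-s}$. For some $s_*\le C\log(1/\eta)$, the sum $\sum_{s\le s_*}H_s$ is therefore within $\eta/3$ of $H$.

*Step 2: sparsity.* For series
$$
\varphi=\sum_{s,\nu}c_{s,\nu}z^se^{\mathrm i\pi\nu\cdot(\theta,x)},\qquad\text{put}\qquad\|\varphi\|_*=\sum_{s,\nu}\vartheta^s(1+\|\nu\|_1)|c_{s,\nu}|^{1/2},
$$
with $\vartheta\in(0,1)$ to be chosen. This quantity is subadditive and submultiplicative. It does not increase when some variables are integrated against a probability measure, or in particular set to zero. Local functions have $\|\cdot\|_*\le C$, by the decay of Fourier coefficients of smooth functions of boundedly many variables.

Suppose the arguments of $\Phi_{W,v}$ have $\|\cdot\|_*\le\rho'$, for a small constant $\rho'$. The density of $Q_r^x$ is local, so
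$$
\big\|Q_r^x(e^{\Gamma_rE})-1\big\|_*\le Cq\rho'\le\tfrac12 .
$$
The same holds at $x^\circ$. The series for the logarithms then have $\|\cdot\|_*\le1$. Each $\Omega_rE$ is a sum of boundedly many terms, each a local function $\chi_a$ times an integral of one argument. Hence $\|\Phi_{W,v}(E)\|_*\le C_1$, with $C_1\ge1$ independent of $\vartheta$.

Take $\vartheta=\rho'/C_1$. Induction in (11) gives $\|E_{W,v}(z)\|_*\le\rho'$, and the same estimates give $\|H(z)\|_*\le C$. The Fourier coefficients $c_\nu$ of $\sum_{s\le s_*}H_s$ thus satisfy
$$
\sum_\nu(1+\|\nu\|_1)|c_\nu|^{1/2}\le\Sigma:=C\vartheta^{-s_*}\le\eta^{-C}.
$$
As usual in sparse approximation (Cohen et al., 2011), we discard the small terms, here those with $|c_\nu|^{1/2}<\eta/(3\Sigma)$. Their absolute sum is at most $\eta/3$. The number of remaining terms, their frequencies and their coefficients are all at most $3\Sigma^2/\eta$. Take the real part.

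*Step 3: computation.* Each level of (11) contributes a factor $z$. Modulo $z^{s_*+1}$, the recursion therefore stops at depth $s_*$. It makes at most $(q+1)^{s_*}\le\eta^{-C}$ calls, all centred within distance $Rs_*$ of $v$. Each call uses $O(s_*)$ sums, products and integrations of series.

After each of these, discard the terms with $\vartheta^{2s}|c_{s,\nu}|<\zeta$. Discarding does not increase $\|\cdot\|_*$, so the bounds of Step 2 also hold for the computed series. At most $C\zeta^{-1/2}$ terms survive. The discarded part is at most $C\zeta^{1/2}$ in the algebra norm
$$
\|\varphi\|_1=\sum_{s,\nu}\vartheta^{2s}|c_{s,\nu}|\le\|\varphi\|_*^2 .
$$
In this norm, each call has a bounded Lipschitz constant on the ball of radius $\rho'^2$. The final uniform error is at most $C^{s_*}\vartheta^{-2s_*}\zeta^{1/2}$.

The Fourier coefficients of local functions and the moments of the measures are integrals in bounded dimension. Riemann sums give them to accuracy $\zeta^{C}$ at a cost polynomial in $1/\zeta$, which changes only the constants above. The linear programs need only constant accuracy, since $E^*=\Phi(E^*)$ holds for any choice of the $\kappa_{r,a}$ and (9) has slack. Taking $\zeta$ to be a sufficiently high power of $\eta$ makes the computational error at most $\eta/3$. ∎

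## 4 Sequential algorithm and error analysis

We consider state-space models of the form
$$
\begin{aligned}
p(x_0|\theta)&\propto e^{U_0(\theta,x_0)}\prod_i\mu_{0,i}(x_{0,i}),\\
f(x_t|x_{t-1},\theta)\,g(y_t|x_t,\theta)&\propto e^{U_t(\theta,x_t,x_{t-1})}\prod_i\mu_{t,i}(x_{t,i}),
\end{aligned}\tag{12}
$$
with proportionality constants independent of $\theta$ and of the states. Each $U_t$ is a sum of factors. Both $U_t$ and $\mu_{t,i}$ may depend on $y_t$. In particular, $\mu_{t,i}$ can absorb an arbitrarily precise observation of one component, provided its likelihood does not involve $\theta$.

Given $\theta$, the posterior of $x_{0:t}$ has the form (5). Order the variables as $(\theta,x_t,x_{t-1})$, and integrate out $x_{0:t-2}$. Let $H_{t,k}$, for $1\le k\le2m$, be the function $H$ of Theorem 6 for the $k$-th state variable given the preceding ones.

Dividing the product of the densities (12) by the path posterior in (1), at $x_{0:t}=0$, gives
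$$
\log p(y_{1:t}|\theta)=\sum_{s=0}^tU_s(\theta,0)-\sum_{k\le m}H_{t,k}(\theta,0)-\sum_{s=1}^t\sum_{k>m}H_{s,k}(\theta,0)+\text{const}. \tag{13}
$$

---

**Algorithm 1: Sequential estimation with rank-two layers.** At time $t\ge1$, put $\eta_t=c_3(\varepsilon/mt)^2$, for a small constant $c_3$.

**(a) Expansion.** For $k=1,\dots,2m$, use Theorem 6 to compute $G_{t,k}$ with $|G_{t,k}-H_{t,k}|\le\eta_t$.

**(b) Conditional maps.** Convert each $G_{t,k}$ into a block of layers by Theorem 2. The first $m$ blocks form the filtering map given $\theta$. Store the last $m$ blocks, which form the backward map.

**(c) Parameter map.** Replace each $H_{s,k}$ in (13) by $G_{s,k}$, and let $\tilde p_t(\theta)$ be the resulting posterior. Use Theorem 2 to build layers for $\bar p_t=(1-c_3\varepsilon^2)\tilde p_t+c_3\varepsilon^2$.

---

**Theorem 7.** *Suppose the model has the form (12). Suppose that, for the observed data, the path posteriors given $\theta$ satisfy Assumptions 1 and 2 with the same constants at all times. Let $0<\varepsilon\le1/2$. There is a constant $C$, depending only on $d$, $\Delta$, $K$ and finitely many $A_s$, with the following properties.*

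*(i) For every $t\ge1$ and every ordering of the $2m$ state variables after $\theta$, a composition of at most $(m/\varepsilon)^C$ layers of rank at most two leaves $\theta$ fixed and satisfies*
$$
\sup_\theta D_{\rm H}\big(p(x_t,x_{t-1}|\theta,y_{1:t}),\ \hat p(x_t,x_{t-1}|\theta)\big)\le\varepsilon .
$$
*It is computed deterministically in $(m/\varepsilon)^C$ operations from the last $C\log(m/\varepsilon)$ observations.*

*(ii) Suppose also that $\log p(\theta)$ is Lipschitz, and let $C$ depend on its Lipschitz constant. At time $t$, Algorithm 1 uses at most $(mt/\varepsilon)^C$ operations. Its parameter, filtering and stored backward maps form a composition of at most $(mt/\varepsilon)^C$ layers of rank at most two, and*
$$
D_{\rm H}\big(p(\theta,x_{0:t}|y_{1:t}),\ \hat p(\theta,x_{0:t})\big)\le\varepsilon .
$$

**Proof.** For (i), apply Theorem 6 to each state variable. The set $W$ consists of the variables later in the ordering and all sites at times up to $t-2$. Then apply Theorem 2 with $A=4\Delta A_0$. By (3), the squared error is at most $18me^A\eta$, so we take $\eta=\varepsilon^2/(18me^A)$. Factors join only equal or consecutive times. The radius bound in Theorem 6 therefore gives the stated window of observations.

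For (ii), use the ordering $(\theta,x_t,\dots,x_0)$. By (1) and (3), the squared error of the path given $\theta$ is at most
$$
9e^Am\Big(\eta_t+\sum_{s\le t}\eta_s\Big)\le27e^Ac_3\varepsilon^2 .
$$
Similarly, the error in (13) is at most $3c_3\varepsilon^2$. Thus $\bar p_t$ is within $C\sqrt{c_3}\,\varepsilon$ of $p(\theta|y_{1:t})$ in Hellinger distance.

It remains to carry out step (c). Write $Y=mt/\varepsilon$. The function $\log\tilde p_t$ has Lipschitz constant at most $Y^C$. Since $d$ is fixed, $\bar p_t$ lies between $Y^{-C}$ and $Y^C$ and has Lipschitz constant at most $Y^C$. Its $d$ conditional log-densities are therefore bounded by $A'=C\log Y$ and are $Y^C$-Lipschitz.

Fejér means of their even $2$-periodic extensions approximate them to accuracy $c_3\varepsilon^2e^{-A'}/(9d)$ with size $Y^C$. Riemann sums compute these means in $Y^C$ operations. Theorem 2, with $\mu=1$, now gives $Y^C$ layers with squared error at most $c_3\varepsilon^2$. The total Hellinger error is at most $C'\sqrt{c_3}\,\varepsilon$, with $C'$ independent of $c_3$. A small $c_3$ completes the proof. ∎

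Marginalization does not increase the Hellinger distance. Part (ii) therefore covers all four problems of Section 1.1.

**Corollary 8.** *Consider Example 1 on a family of cubic expanders, with $J$ fixed. For all data and all $t\ge1$, a single squared TT needs rank $e^{\Omega(m)}$ to approximate $p(x_t,x_{t-1}|y_{1:t})$ to Hellinger error $1/2$. A composition of $(m/\varepsilon)^C$ layers of rank at most two attains any error $\varepsilon\le1/2$.*

**Proof.** These graphs have $w(\mathcal G)=\Omega(m)$ (Hoory et al., 2006), so Theorem 1 gives the lower bound. Each site belongs to at most $\Delta_0+2$ pair factors. Each has oscillation $\log\frac{1+J}{1-J}<2/(\Delta_0+2)$. Proposition 10(a) gives Assumption 2, and Theorem 7 applies. ∎

**Remark 9.** Assumption 1 alone does not permit polynomial-time sampling unless $\mathrm{NP}=\mathrm{RP}$. Take one time step, a uniform state on a cubic graph, and edge likelihoods $\exp(-\beta(2+c(x_i)c(x_j)))$. The posterior is proportional to $e^{-\beta\mathcal E}$, where $\mathcal E=\sum_{ij}c(x_i)c(x_j)$.

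For each $\gamma>0$, the set $\{\mathcal E\le\min\mathcal E+\gamma m/2\}$ has volume at least $e^{-C_\gamma m}$. For a large constant $\beta$, a posterior sample thus satisfies $\mathcal E\le\min\mathcal E+\gamma m$ with probability tending to one. By multilinearity, the values $c(x_i)$ can be rounded to signs without increasing $\mathcal E$. A polynomial-time sampler with Hellinger error $1/2$ would therefore give a randomized approximation scheme for maximum cut on cubic graphs, which is APX-hard (Alimonti and Kann, 2000).

## 5 Conclusion and further extensions

Nonlinear preconditioning changes which structure a TT method needs. One squared TT must carry all the dependence across each cut, which can cost exponential rank even under weak interactions. A composition needs only bounded conditional log-densities with short expansions. For smooth local models on compact state spaces, bounded influence supplies these expansions on every graph of bounded degree, uniformly in time.

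Several questions remain open. Our exponent grows rapidly with $K$, and we have not tried to make the construction practical. We do not know whether tempering with cross interpolation finds a composition of comparable size. The cost of our parameter map grows with time. Finally, unbounded states would require a version of Assumption 2 that tolerates rare, extreme values of the conditioning variables.

## Appendix A. Sufficient conditions for bounded influence

**Proposition 10.** *Each of the following conditions, holding uniformly in $\theta$, implies Assumption 2.*

*(a) $\alpha:=\frac12\max_v\sum_{e\ni v}(|e|-1)\operatorname{osc}(\psi_e)<1$. Then $K=1/(1-\alpha)$ is admissible for all choices of the $\mu_v$.*

*(b) Spheres of radius $r$ have at most $n_r$ sites. For all $W,v,x,x'$ as in (6), the restrictions of $P_W^x$ and $P_W^{x'}$ to the sites at distance at least $r$ from $v$ differ by at most $a_r$ in total variation, and $\sum_rn_ra_r<\infty$. Then $K=1+2\sum_rn_ra_r$ is admissible.*

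**Proof.** (a) Changing site $v$ changes the full conditional law of a site $u\ne v$ by at most $\mathsf C_{uv}=\frac12\sum_{e\ni u,v}\operatorname{osc}(\psi_e)$ in total variation (Georgii, 2011, proof of Proposition 8.8). With zero diagonal, $\mathsf C$ is symmetric and has row sums at most $\alpha$. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) gives
$$
|P_W^x\varphi-P_W^{x'}\varphi|\le\operatorname{Lip}(\varphi)\sum_u\sum_{j\ge1}(\mathsf C^j)_{uv}\le\frac\alpha{1-\alpha}\operatorname{Lip}(\varphi).
$$

(b) Set the coordinates on $S_1,S_2,\dots$ to zero in turn, and write $\varphi$ as a telescoping sum. Its $r$-th term depends only on sites at distance at least $r$ and is bounded by $n_r\operatorname{Lip}(\varphi)$. The two expectations of this term differ by at most $2n_ra_r\operatorname{Lip}(\varphi)$. The remainder depends only on sites not connected to $v$, so its two expectations agree. ∎

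Condition (b) covers exponential strong spatial mixing on lattices of any fixed dimension, however small the decay rate.
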